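\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\MSPE}{\mathrm{MSPE}}
\newcommand{\Smin}{\Sigma_{\min}}
\newcommand{\rn}[1]{\|#1\|_{\mathrm R}}
\newcommand{\hs}[1]{\|#1\|_{\mathcal S_2}}

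\begin{document}
\title{\Large Out-of-sample linear prediction with functional observations:\\ Why ridge mixtures are the only universally optimal spectral estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact worst-case forecasting performance of spectral regularization in an infinite dimensional Hilbert space, assuming only stationarity, ergodicity and finite second moments. Write the filter of an estimator as a signed mixture of ridge filters. The largest possible ratio of its long-run out-of-sample mean square prediction error (MSPE) to the minimal linear MSPE is the squared total variation of the mixing measure, and it is infinite if there is no such measure. A spectral estimator is therefore asymptotically optimal for every process if and only if it is an average of ridge estimators. Principal component regression, iterated ridge and gradient flow can all have unbounded MSPE on bounded data. For principal component regression this remains true under the elbow rule, under the explained variance rule, and under an oracle choice of the dimension from any deterministic range that diverges more slowly than the square root of the sample size. The lower bound is derived from the phase of the Szeg\H{o} function.

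\medskip
\noindent\textbf{MSC 2020}: 60G25, 62M20, 62R10.\\
\noindent\textbf{Keywords}: Linear prediction; functional time series; ergodic processes; principal components; ridge regression.
\end{abstract}

\section{Introduction}\label{secintro}
This paper concerns the accuracy of linear forecasts in a Hilbert space $\HH$ when almost nothing is known about the data. Such forecasts are the basic tool of functional time series analysis; see, e.g., \citet{Bosq} and \citet{Aue}.

For a stationary ergodic sequence $\{Y_t,X_t\}$ with finite second moments, the benchmark is
\begin{equation}\label{eqmin}
\Smin=\inf_B \E\|Y_t-BX_t\|^2,
\end{equation}
where $B$ ranges over the bounded linear operators. A forecaster re-estimates the operator at each date $t$, announces $\widehat Y_t$ before seeing $Y_t$, and is judged by the out-of-sample mean square prediction error
\begin{equation}\label{eqmspe}
\MSPE_T=\frac1T\sum_{t=1}^T\|Y_t-\widehat Y_t\|^2 .
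\end{equation}
If $\HH$ has finite dimension, the ergodic theorem makes the least squares coefficients converge, and $\MSPE_T\to\Smin$ almost surely. No further assumption is needed.

In infinite dimension the sample covariance must be regularized, most often by keeping its leading principal components. \citet{Seo} shows that the \emph{in-sample} MSPE of this post-dimension reduction estimator tends to $\Smin$ without conditions on the eigenvalues or on identification, provided that the sample covariances converge at a polynomial rate. Ridge and other schemes are left open there. \citet{HKi} prove consistency of the forecast itself for an eigenvalue threshold rule, under fourth moments and weak dependence. They also point out that their argument cannot be run on the ergodic theorem alone.

Which regularization schemes, then, keep the finite dimensional guarantee? We give a complete answer for spectral filters. Suppose that the least squares coefficient on a principal component with sample variance $\lambda$ is multiplied by $\varphi(\lambda/\tau_t)$, where $\tau_t\to0$ is a tuning sequence. Try to express $\varphi$ through ridge filters,
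\begin{equation}\label{eqmix}
\varphi(\lambda)=\int_{(0,\infty)}\frac{\lambda}{\lambda+s}\,\mu(ds),
\end{equation}
with $\mu$ a finite signed measure. Our main theorem says that the worst case of $\limsup_T\MSPE_T/\Smin$ is exactly the squared total variation of $\mu$, and that it is infinite if \eqref{eqmix} has no solution. The value does not depend on how slowly $\tau_t$ decays. The guarantee thus survives for averages of ridge estimators and for no other filter. In particular it fails for dimension reduction, so the obstacle met by H\"ormann and Kidzi\'nski belongs to the method and cannot be removed by a better proof.

Section \ref{secfilter} introduces the norm that governs the problem, and Section \ref{secest} states the main theorem. Section \ref{secdisc} treats data-driven choices of the dimension and other extensions. Section \ref{secconc} concludes. The proofs are in the Appendix.

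\section{Regularized linear prediction in Hilbert space}\label{secfilter}
\subsection{Preliminaries}
Throughout, $\HH$ is a real separable Hilbert space of infinite dimension. We write $x\otimes y$ for the operator $z\mapsto\langle x,z\rangle y$, and $\hs{\cdot}$ for the Hilbert--Schmidt norm. The total variation of a signed measure $\mu$ is $\|\mu\|$. The only condition on the data is the following.

\begin{assumption}\label{asdata}
$\{Y_t,X_t\}_{t\in\mathbb Z}$ is a strictly stationary ergodic sequence in $\HH\times\HH$ with $\E\|Y_t\|^2+\E\|X_t\|^2<\infty$.
\end{assumption}

The infimum in \eqref{eqmin} need not be attained. It does not change if $B$ is required to have finite rank, because $B\Pi_kX_t\to BX_t$ in mean square when finite rank orthogonal projections $\Pi_k$ increase to $I$.

Our lower bounds use processes for which the optimal predictor is zero. Fix a unit vector $x_0\in\HH$.

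\begin{definition}
A \emph{null process} is a mean-zero sequence $\{Y_t,X_t\}$, given by a fixed measurable function of the present and past values of an iid sequence, with the following properties: $Y_t=y_tx_0$ for iid symmetric signs $y_t$; $Y_t$ is independent of $X_t$; $\|X_t\|^2\le2$; and $\langle X_{t+1},x_0\rangle=y_t$.
\end{definition}

A null process satisfies Assumption \ref{asdata}, and $\Smin=1$ is attained by $B=0$.

\subsection{Filters and their ridge norm}
A \emph{filter} is a right-continuous function $\varphi:(0,\infty)\to\RR$ of bounded variation, with finitely many discontinuities, such that $\varphi(\lambda)=O(\lambda)$ as $\lambda\to0$ and $\varphi(\lambda)\to1$ as $\lambda\to\infty$. Its regularized inverse at level $a>0$ is
\[
g_a(\lambda)=\varphi(\lambda/a)/\lambda\quad(\lambda>0),\qquad g_a(0)=0 .
\]
See \citet{Engl} and \citet{Carrasco} for background.

\begin{definition}
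The \emph{ridge norm} of $\varphi$ is $\rn\varphi=\|\mu\|$ if \eqref{eqmix} holds for all $\lambda>0$ with a finite signed measure $\mu$. Otherwise $\rn\varphi=\infty$. We call $\varphi$ a \emph{ridge mixture} if $\mu$ is a probability measure.
\end{definition}

\begin{proposition}\label{propnorm}
Suppose that a filter satisfies \eqref{eqmix}. Then $\mu$ is unique and has total mass one. Hence $\rn\varphi\ge1$, with equality exactly for ridge mixtures. Moreover, $\varphi$ extends analytically to $\CC\setminus(-\infty,0]$, and $|\varphi(w)|\le\rn\varphi\,|w|/|\operatorname{Im}w|$ for nonreal $w$.
\end{proposition}

\begin{example}\label{exfilters}
Ridge, $\varphi(\lambda)=\lambda/(1+\lambda)$, has norm one. Proposition \ref{propnorm} shows that the following filters have infinite norm.
\begin{center}
\begin{tabular}{lll}
\hline
Method & $\varphi(\lambda)$ & Obstruction\\
\hline
Principal components (spectral cut-off) & $1\{\lambda\ge1\}$ & not analytic\\
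Tikhonov on the normal equation & $\lambda^2/(1+\lambda^2)$ & poles at $\pm\ii$\\
Iterated ridge, $q\ge2$ steps & $1-(1+\lambda)^{-q}$ & pole of order $q$ at $-1$\\
Gradient flow & $1-e^{-\lambda}$ & unbounded on $\arg w=3\pi/4$\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}\label{extwo}
Fit ridge, and then fit ridge again to the residuals with a penalty $R>1$ times as large. Then $1-\varphi(\lambda)=R/\{(\lambda+1)(\lambda+R)\}$. Partial fractions give $\mu=(R\delta_1-\delta_R)/(R-1)$, so $\rn\varphi=(R+1)/(R-1)$. Every value in $[1,\infty]$ is thus the ridge norm of a monotone filter.
\end{example}

\section{Estimation}\label{secest}
At date $t$ the forecaster knows $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$, and computes
\begin{equation}\label{eqpred}
\widehat C_{XX,t}=\frac1t\sum_{i=1}^{t}X_i\otimes X_i,\qquad
\widehat C_{XY,t}=\frac1t\sum_{i=1}^{t-1}X_i\otimes Y_i,\qquad
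\widehat Y_t=\widehat C_{XY,t}\,g_{\tau_t}(\widehat C_{XX,t})X_t .
\end{equation}
For an autoregression, $Y_t=X_{t+1}$, this is the regularized Yule--Walker forecast. Section \ref{sectiming} covers the version in which $X_t$ is left out of the sample covariance.

\begin{assumption}[Tuning]\label{astune}
The numbers $\tau_t>0$ are deterministic, $\tau_t\downarrow0$, and $\theta_t:=t\tau_t\uparrow\infty$.
\end{assumption}

This allows $\tau_t=ct^{-\gamma}$ for any $\gamma\in(0,1)$, as well as arbitrarily slow decay.

\begin{definition}
A forecasting rule is \emph{universally optimal} if $\limsup_T\MSPE_T\le\Smin$ almost surely for every process satisfying Assumption \ref{asdata}.
\end{definition}

The requirement is one-sided because $\widehat Y_t$ uses the whole past, so $\Smin$ need not be a lower bound for its error. Section \ref{seccorrect} gives a condition for convergence. Our main result is the following.

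\begin{theorem}\label{thmmain}
Let $\varphi$ be a filter, let Assumption \ref{astune} hold, and let $\widehat Y_t$ be given by \eqref{eqpred}.
\begin{enumerate}
\item[(i)] If $\rn\varphi<\infty$, then for every process satisfying Assumption \ref{asdata},
\[
\limsup_{T\to\infty}\MSPE_T\le\rn\varphi^2\,\Smin\quad\text{a.s.}
\]
\item[(ii)] Whether or not $\rn\varphi$ is finite, there is a null process for which
\[
\limsup_{T\to\infty}\MSPE_T=\rn\varphi^2\,\Smin\quad\text{a.s.}
\]
For this process, $\limsup_T\PP\{\MSPE_T>c\}>0$ for every $c<\rn\varphi^2$.
\end{enumerate}
\end{theorem}

Together with Proposition \ref{propnorm}, this gives the characterization announced above.

\begin{corollary}\label{coriff}
Under Assumption \ref{astune}, the forecast \eqref{eqpred} is universally optimal if and only if $\varphi$ is a ridge mixture.
\end{corollary}

By the last assertion of (ii), the answer is the same if optimality is only required in probability. Each method in the table of Example \ref{exfilters} has $\limsup_T\MSPE_T=\infty$ on some bounded process. The two-step estimator of Example \ref{extwo} with $R=2$ has worst-case ratio exactly $9$.

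The formula has a simple explanation. The forecast error of $\varphi$ is the $\mu$-integral of the errors of ridge forecasts with penalties $s\tau_t$, and each of these has long-run root mean square at most $\Smin^{1/2}$. This gives (i). For (ii) we place slowly rotating regressors in directions whose variance is comparable to $\tau_t$. Ridge then acts as a Wiener predictor. Its error is the target turned through an angle $\Theta(s)$, the argument of a Szeg\H{o} function, at almost no cost in mean square. The rotation can be designed so that $\Theta$ approximates any continuous function. Taking $\Theta\approx0$ where $\mu$ is positive and $\Theta\approx\pi$ where it is negative makes all the errors add up.

\begin{remark}
Part (i) rests on the regret inequality of \citet{Vovk} and \citet{AW}; see \citet{GKV} for a kernel version. Passing from regret bounds to ergodic processes is also standard \citep{GL}. The main contribution here is part (ii). Counterexamples built on widely separated time scales are familiar from negative results for ergodic processes \citep{GMY,Nobel}, and we borrow that device. Those papers concern the estimation of conditional expectations and regression functions, and they do not compare regularization schemes.
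\end{remark}

\begin{remark}
For independent data the known ranking is the opposite one. Optimally tuned principal component regression is within a constant factor of ridge in fixed designs \citep{Dhillon}, and of every monotone filter in Gaussian designs with bounded signal-to-noise ratio \citep{Kim}. It can also be far better than ridge. For functional autoregressions with iid innovations, \citet{MR} obtain minimax rates for ridge under moment and regularity conditions. These results compare the speed at which the excess MSPE vanishes within a model. Theorem \ref{thmmain} decides whether it vanishes without one.
\end{remark}

\section{Discussions and extensions}\label{secdisc}
\subsection{Data-driven dimension reduction}
In applications the number of components is seldom set by a fixed eigenvalue threshold. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat v_1,\hat v_2,\dots$ be the eigenvalues and eigenvectors of $\widehat C_{XX,t}$, with ties broken in any way. The forecast based on $k$ components is
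\[
\widehat Y_{t,k}=\sum_{j\le k,\ \hat\lambda_j>0}\hat\lambda_j^{-1}\langle\hat v_j,X_t\rangle\,\widehat C_{XY,t}\hat v_j .
\]

\begin{theorem}\label{thmrank}
Let $\tau_t$ satisfy Assumption \ref{astune}, and let the set $\mathcal K_t$ consist of one of the following:
\begin{enumerate}
\item[(a)] all integers in $[\underline k_t,\overline k_t]$, for deterministic integers $\underline k_t\le\overline k_t$ with $\underline k_t\to\infty$ and $\overline k_t=o(t^{1/2})$;
\item[(b)] the elbow-like choice of \citet{Seo}, $\max\{j:\hat\lambda_j\ge\hat\lambda_{j+1}+\tau_t\}\wedge\lfloor\upsilon_t^{-1}\rfloor$, where $0<\upsilon_t\to0$ and $\max\emptyset=1$;
\item[(c)] the explained variance choice, $\min\{k:\sum_{j>k}\hat\lambda_j\le\tau_t\sum_j\hat\lambda_j\}$.
\end{enumerate}
Then there are a null process and deterministic dates $T_m\to\infty$ such that
\[
\frac1{T_m}\sum_{t=1}^{T_m}\min_{k\in\mathcal K_t}\|Y_t-\widehat Y_{t,k}\|^2\to\infty\quad\text{a.s.}
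\]
In case (a) the process can be chosen so that changing the underlying iid variables at lags $j$ and beyond changes $X_t$ by at most a constant times $e^{-j}$.
\end{theorem}

Case (a) covers every way of choosing $k$ in the given range, including cross-validation and an oracle who sees $Y_t$. The process in this case is $L^p$-$m$-approximable for every $p$ in the sense of \citet{HKo}, so its sample covariances converge at rate $T^{-1/2}$. The failure therefore occurs under the usual dependence conditions of the field. This is compatible with \citet{HKi}, whose rule discards very small eigenvalues.

\begin{example}
For a null process, suppose that $X_{t+1}$ is forecast from $X_t$. The $x_0$-coordinate of the forecast error is then the error in forecasting $y_t$. Hence the divergence in Theorem \ref{thmrank}, and in Theorem \ref{thmmain} for filters of infinite norm, also occurs when a first order autoregression is fitted to a single bounded functional time series.
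\end{example}

\subsection{In-sample and out-of-sample MSPE}
The in-sample criterion does not detect this failure. Let $0\le\varphi\le1$, and let $\widehat A$ be estimated from all $T$ pairs. The residuals are obtained by applying the contraction $I-\varphi(\Gamma/\tau_T)$ to $(Y_1,\dots,Y_T)$, where $\Gamma=(\langle X_i,X_j\rangle/T)_{i,j\le T}$ and $\varphi(0)=0$. For $B$ of finite rank, writing $Y_t=(Y_t-BX_t)+BX_t$ gives
\[
\Big(\frac1T\sum_{t\le T}\|Y_t-\widehat AX_t\|^2\Big)^{1/2}\le\Big(\frac1T\sum_{t\le T}\|Y_t-BX_t\|^2\Big)^{1/2}+\hs B\max_j\hat\lambda_j^{1/2}\{1-\varphi(\hat\lambda_j/\tau_T)\}.
\]
Under Assumption \ref{asdata} the last term tends to zero almost surely, since $\sum_j\hat\lambda_j$ stays bounded and $\tau_T\to0$. With $k_T\to\infty$ components that term is $\hs B\hat\lambda_{k_T+1}^{1/2}$, which also vanishes. All these estimators thus have in-sample MSPE at most $\Smin+o(1)$, even on processes for which their out-of-sample MSPE is unbounded.

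\subsection{Correctly specified models}\label{seccorrect}
When the linear model is correct, ridge mixtures recover the optimal predictor itself. The operator need not be compact or identified, and the errors may be conditionally heteroskedastic.

\begin{corollary}\label{corcorrect}
Let Assumptions \ref{asdata}--\ref{astune} hold and let $\varphi$ be a ridge mixture. Put $\mathcal F_t=\sigma(X_i,Y_{i-1}:i\le t)$. If $\E[Y_t\mid\mathcal F_t]=AX_t$ for a bounded operator $A$, then $T^{-1}\sum_{t\le T}\|\widehat Y_t-AX_t\|^2\to0$ and $\MSPE_T\to\Smin$ almost surely.
\end{corollary}

\subsection{Estimation from complete pairs only}\label{sectiming}
Let $\widetilde Y_t=\widehat A_{t-1}X_t$, where $\widehat A_{t-1}$ is computed from the first $t-1$ pairs with the tuning of date $t-1$, and let $\widetilde Y_1=0$.

\begin{corollary}\label{cortiming}
Theorems \ref{thmmain}(ii) and \ref{thmrank} hold for $\widetilde Y_t$. So does Theorem \ref{thmmain}(i), provided that $\|X_t\|^2/\theta_t\to0$ a.s.\ and $\int s^{-1}|\mu|(ds)<\infty$.
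\end{corollary}

The first proviso holds if $X_t$ is bounded, or if $\E\|X_t\|^4<\infty$ and $\tau_t\ge ct^{-1/2}$ with $c>0$. The second is automatic for ridge mixtures, because $\varphi(\lambda)=O(\lambda)$. On these classes of processes the characterization in Corollary \ref{coriff} is unchanged.

\subsection{The price of bias reduction}
Filters other than ridge are often preferred for their higher qualification, meaning that $1-\varphi(\lambda)=O(\lambda^{-q})$ for some $q>1$. For a ridge mixture, $\lambda\{1-\varphi(\lambda)\}=\int\lambda s(\lambda+s)^{-1}\mu(ds)$ is positive and increasing. Universal optimality therefore rules out qualification above one.

The price of higher qualification can nevertheless be made small. The filter with $1-\varphi(\lambda)=\prod_{j=1}^qR^j/(\lambda+R^j)$, $R>1$, has qualification $q$. Its measure has mass $\prod_{l\ne j}(1-R^{j-l})^{-1}$ at $R^j$, so its worst-case ratio tends to one as $R\to\infty$. Iterating ridge is thus nearly harmless when the penalties are far apart, although its worst-case ratio is infinite when they are equal.

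\section{Concluding remarks}\label{secconc}
Under ergodicity and second moments, the worst-case out-of-sample performance of a spectral estimator is given by its ridge norm, and only ridge mixtures are universally optimal. Our counterexamples depend on the filter and on the tuning. They have irregular spectra, and the large errors are exhibited along a sparse sequence of sample sizes, so they do not show that dimension reduction performs poorly on typical data. We have also not treated rules that may keep the dimension bounded in response to past forecast errors. It would be useful to know whether the common rules of that kind are universally optimal.

\appendix
\section*{Appendix}
\section{Mathematical proofs}
\subsection{Useful lemmas}
The first lemma is the Vovk--Azoury--Warmuth inequality with a growing penalty and a vector response. For $s>0$ put
\[
V_t=s\theta_tI+\sum_{i\le t}X_i\otimes X_i,\qquad B_t=\sum_{i\le t}X_i\otimes Y_i,\qquad \widehat Y^s_t=B_{t-1}V_t^{-1}X_t .
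\]

\begin{lemma}\label{lemvaw}
If $\theta_t>0$ is nondecreasing, then for any data and any Hilbert--Schmidt operator $B$,
\[
\sum_{t\le T}\|Y_t-\widehat Y_t^s\|^2\le\sum_{t\le T}\|Y_t-BX_t\|^2+s\theta_T\hs B^2+\sum_{t\le T}\|Y_t\|^2\min\Big\{1,\frac{\|X_t\|^2}{s\theta_t}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $h_t=\langle X_t,V_t^{-1}X_t\rangle$, which is at most the minimum in the last sum. Let $H_t=\tr(B_tV_t^{-1}B_t^*)$, with $H_0=0$ and $\theta_0=\theta_1$. Since $V_{t-1}\le V_t-X_t\otimes X_t$, the Sherman--Morrison formula gives $V_{t-1}^{-1}\ge V_t^{-1}+(V_t^{-1}X_t)\otimes(V_t^{-1}X_t)$. Hence
\begin{align*}
H_t&=\tr(B_{t-1}V_t^{-1}B_{t-1}^*)+2\langle\widehat Y_t^s,Y_t\rangle+h_t\|Y_t\|^2\\
&\le H_{t-1}+\|Y_t\|^2-\|Y_t-\widehat Y_t^s\|^2+h_t\|Y_t\|^2 .
\end{align*}
Sum over $t$. Completing the square shows that $\sum_{t\le T}\|Y_t\|^2-H_T$ is the minimum over $B$ of $\sum_{t\le T}\|Y_t-BX_t\|^2+s\theta_T\hs B^2$.
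\end{proof}

The next two lemmas concern a deterministic problem in continuous time. A \emph{design} is a right-continuous function $z:[0,1)\to\CC^d$, for some $d$, that is constant on each of finitely many intervals partitioning $[0,1)$. Put
\begin{gather*}
S(u)=\int_0^uz(v)z(v)^*\,dv,\qquad b(u)=\int_0^uz(v)\,dv,\\
\rho(u,a)=1-z(u)^*g_a(S(u))b(u),\qquad \rho_s(u)=1-z(u)^*(S(u)+sI)^{-1}b(u).
\end{gather*}
These are the errors made in forecasting the constant $1$ by the filter at level $a$ and by ridge with penalty $s$. The vector $b(u)$ lies in the range of $S(u)$, and this range is constant in the interior of each step. We write $|\cdot|_2$ for the norm of $L^2[0,1]$.

\begin{lemma}\label{lemszego}
For every finite signed measure $\mu$ on $(0,\infty)$,
\[
\sup_z\Big|\int\rho_s\,\mu(ds)\Big|_2=\|\mu\|,
\]
where the supremum is over all designs.
\end{lemma}
\begin{proof}
The nonnegative function $b^*(S+sI)^{-1}b$ vanishes at $u=0$ and has derivative $1-|\rho_s(u)|^2$. Thus $|\rho_s|_2\le1$, which proves the upper bound. The lower bound takes four steps.

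\emph{Step 1: Toeplitz designs.} Let $f\ge0$ be smooth on $[-\pi,\pi]$ and vanish near $0$ and $\pm\pi$. Regard $z_k(\omega)=e^{\ii k\omega}$, $0\le k<N$, as vectors in $L^2(f\,d\omega/2\pi)$, and identify their span with some $\CC^d$. Take $z(u)=\sqrt N z_k$ on $[k/N,(k+1)/N)$.

Fix $s>0$ and put $\Gamma_k=sI+\sum_{j<k}z_jz_j^*$. Let $P_k$ minimize $\int|P|^2(f+s)\,d\omega$ over $P(\omega)=1+\sum_{j=1}^kp_je^{\ii j\omega}$. With $a_j=-\bar p_{k-j}$,
\[
\frac1{2\pi}\int|P|^2(f+s)\,d\omega=\Big\|z_k-\sum_{j<k}a_jz_j\Big\|^2+s\sum_{j<k}|a_j|^2+s .
\]
The minimizer is $a_j=z_j^*\Gamma_k^{-1}z_k$, so $P_k(0)=1-z_k^*\Gamma_k^{-1}\sum_{j<k}z_j$. The Sherman--Morrison formula now gives, for $0\le v<1$,
\begin{equation}\label{eqstep}
\rho_s\Big(\frac{k+v}N\Big)=\frac{P_k(0)}{1+v\,z_k^*\Gamma_k^{-1}z_k},\qquad 0\le z_k^*\Gamma_k^{-1}z_k\le\frac1{2\pi s}\int f\,d\omega .
\end{equation}

\emph{Step 2: the limit of $P_k(0)$.} This is classical \citep{GS}, and the smooth case has a short proof. Let $c_j$ be the Fourier coefficients of $\ell=\log(1+f/s)$, and let $P_\infty(\omega)=\exp(-\sum_{j\ge1}c_je^{\ii j\omega})$. Then $f+s=se^{c_0}/|P_\infty|^2$. It follows that $P_\infty$ is orthogonal in $L^2((f+s)d\omega)$ to $e^{\ii j\omega}$ for all $j\ge1$. Hence $P_k$ is the admissible polynomial closest to $P_\infty$ in that space.

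The weight $f+s$ is bounded above and below, and $P_\infty$ is smooth. So $P_k$ differs from the $k$th Fourier sum of $P_\infty$ by $O(k^{-2})$ in $L^2$, and by $O(k^{-3/2})$ uniformly by the Cauchy--Schwarz inequality. Thus $P_k(0)\to P_\infty(0)$. Since $\ell$ vanishes near $0$, Abel summation gives $\sum_{j\ge1}c_j=(2\pi)^{-1}\int\ell(\omega)(e^{\ii\omega}-1)^{-1}d\omega$. Therefore
\begin{equation}\label{eqszego}
\lim_{k\to\infty}P_k(0)=\exp\Big\{\frac1{4\pi}\int_{-\pi}^{\pi}\Big(1+\ii\cot\frac\omega2\Big)\log\Big(1+\frac{f(\omega)}s\Big)d\omega\Big\}.
\end{equation}

\emph{Step 3: narrow bands.} Take $f(\omega)=F(\omega/\epsilon)$, where $F\ge0$ is smooth with compact support in $\RR\setminus\{0\}$. As $\epsilon\to0$, we have $\int f\to0$, and the right side of \eqref{eqszego} tends to $e^{\ii\Theta(s)}$, where
\[
\Theta(s)=\frac1{2\pi}\int\log\Big(1+\frac{F(x)}s\Big)\frac{dx}x .
\]
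By \eqref{eqstep}, $\limsup_{\epsilon\to0}\limsup_{N\to\infty}|\rho_s-e^{\ii\Theta(s)}|_2=0$ for each $s$. These norms are at most $2$, and the design does not depend on $s$. Two applications of the reverse Fatou lemma give
\begin{equation}\label{eqphase}
\sup_z\Big|\int\rho_s\,\mu(ds)\Big|_2\ge\Big|\int e^{\ii\Theta(s)}\mu(ds)\Big|.
\end{equation}

\emph{Step 4: arbitrary phases.} Take finitely many $\lambda_j>0$ and real $w_j\ne0$. Choose disjoint compact intervals $I_j\subset\RR\setminus\{0\}$ with $\int_{I_j}dx/x=2\pi w_j$, using the negative half-line when $w_j<0$. Let $F$ tend to $\sum_j\lambda_j1_{I_j}$ boundedly and almost everywhere, with supports in a fixed compact subset of $\RR\setminus\{0\}$. By dominated convergence, \eqref{eqphase} holds for
\[
\Theta(s)=\sum_jw_j\log(1+\lambda_j/s).
\]
These functions are dense in $C(I;\RR)$ for every compact interval $I\subset(0,\infty)$. Indeed, if a measure on $I$ annihilates them, then expansion in small $\lambda$ shows that it annihilates $s^{-k}$ for all $k\ge1$, and it vanishes by the Stone--Weierstrass theorem. We can therefore let $\Theta$ converge in $|\mu|$-measure to the function that equals $0$ on the positive set of $\mu$ and $\pi$ on its negative set. The right side of \eqref{eqphase} then tends to $\|\mu\|$.
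\end{proof}

We now pass to general filters and to a level that changes over time. Call $(u,a)\in(0,1)\times(0,\infty)$ \emph{regular} for a design if $u$ is interior to a step and no eigenvalue of $S(u)/a$ is a discontinuity point of $\varphi$. The regular points form an open set on which $\rho$ is continuous. For each $u$ interior to a step, only finitely many $a$ fail to be regular. Replacing $z$ by $z/\sqrt{a'}$ turns $\rho(u,a)$ into $\rho(u,aa')$.

\begin{lemma}\label{lemdesign}
Let $\varphi$ be a filter, let $\kappa:(0,1]\to(0,\infty)$ be continuous, and let $0<c<\rn\varphi^2$. There are a design, a finite union $U\subset(0,1)$ of compact intervals, and $\delta\in(0,\min_U\kappa/2)$ such that every $(u,a)$ with $u\in U$ and $|a-\kappa(u)|\le2\delta$ is regular, and
\begin{equation}\label{eqdesign}
\int_U\min_{|a-\kappa(u)|\le2\delta}|\rho(u,a)|^2\,du>c .
\end{equation}
\end{lemma}
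\begin{proof}
\emph{Step 1: a constant level.} Let $J$ be the supremum of $|\rho(\cdot,1)|_2$ over the designs for which $(u,1)$ is regular for almost every $u$. We show that $J\ge\rn\varphi$, and we may assume $J<\infty$. By Fubini's theorem and rescaling, every design satisfies
\begin{equation}\label{eqae}
|\rho(\cdot,a)|_2\le J\quad\text{for almost every }a>0 .
\end{equation}

Put $\Phi(x)=\varphi(e^x)$ and $\Psi(x)=e^x/(1+e^x)$. Then $d\Phi$ is a finite signed measure of mass one, and $\Psi'$ has Fourier transform $\pi\xi/\sinh\pi\xi$. Let $\phi_h$ be the $N(0,h^2)$ density, and let $\chi_h$ be the real Schwartz function with Fourier transform $e^{-h^2\xi^2/2}\sinh(\pi\xi)/(\pi\xi)$. Then $\Psi'*\chi_h=\phi_h$, so $\Phi*\phi_h=\Psi*(\chi_h*d\Phi)$. In other words,
\begin{equation}\label{eqsmooth}
\int\varphi(\lambda e^{-x})\phi_h(x)\,dx=\int\frac\lambda{\lambda+s}\,\mu_h(ds),
\end{equation}
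where $\mu_h$ is the image of $(\chi_h*d\Phi)(x)\,dx$ under $x\mapsto e^x$. This is a finite signed measure of mass one. Consequently $\int\rho_s(u)\mu_h(ds)=\int\rho(u,e^x)\phi_h(x)\,dx$ for every design. By \eqref{eqae}, Minkowski's inequality and Lemma \ref{lemszego}, $\|\mu_h\|\le J$.

Let $\mu$ be a weak$^*$ limit point of $\mu_h$ as $h\to0$, in the space of measures on the compact set $[0,\infty]$. Then $\|\mu\|\le J$. At every continuity point of $\varphi$, \eqref{eqsmooth} gives
\[
\varphi(\lambda)=\mu(\{0\})+\int_{(0,\infty)}\frac\lambda{\lambda+s}\,\mu(ds).
\]
By right-continuity this holds for all $\lambda$, and $\lambda\to0$ shows that $\mu(\{0\})=0$. Hence $\rn\varphi\le J$.

\emph{Step 2: a moving level.} By Step 1 there is a design $z_0$, with error $\rho^0$, and a compact set $U_0$ such that $U_0\times\{1\}$ is regular and $\int_{U_0}|\rho^0(v,1)|^2dv>c$. By uniform continuity there is $\delta_0>0$ with $\int_{U_0}\min_{|\log a|\le2\delta_0}|\rho^0(v,a)|^2dv>c$.

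Split $[0,1)$ into $N$ equal blocks and put $\kappa_l=\kappa(l/N)$. On the $l$th block let $z(u)=\sqrt{N\kappa_l}\,z_0(Nu-l+1)$, placed in the $l$th of $N$ orthogonal copies of the space of $z_0$. Then $S(u)$ is block diagonal, and on the $l$th block
\[
\rho(u,a)=\rho^0(Nu-l+1,\,a/\kappa_l).
\]
The fraction of blocks throughout which $|\log(\kappa(u)/\kappa_l)|\le\delta_0$ tends to one as $N\to\infty$. For large $N$, therefore, $\int_0^1|\rho(u,a\kappa(u))|^2du>c$ whenever $|\log a|\le\delta_0$. By Fubini's theorem, some such $a$ makes $(u,a\kappa(u))$ regular for almost every $u$. Replace $z$ by $z/\sqrt a$.

The set of $u$ for which $(u,\kappa(u))$ is regular is now open and has full measure. It contains a finite union $U$ of compact intervals with $\int_U|\rho(u,\kappa(u))|^2du>c$. Compactness and continuity provide $\delta$.
\end{proof}

\paragraph{Embedding a design in a stationary process.}
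Regard $\CC^d$ as a real space with inner product $\re(v^*w)$. Let $\zeta_t$ be iid uniform on $\{\pm1\pm\ii\}$, and put $y_t=\re\zeta_t$. For $w\in\CC$,
\begin{equation}\label{eqzeta}
\E[\re(\bar\zeta_tw)\zeta_t]=w,\qquad \E[\{\re(\bar\zeta_tw)\}^2]=|w|^2 .
\end{equation}

A \emph{layer} is specified by a design $z$, extended by zero to $[1,\infty)$; a rate $\alpha>0$; a length $n$; a scale $\nu\in(0,1]$; and a matrix $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_D)$ with $D\ge0$ and $1\ge\Lambda_1\ge\dots\ge\Lambda_D>0$. We set $\Lambda_j=0$ for $j>D$. At each date $t$ draw, independently of each other and of everything else, a restart indicator with success probability $\alpha/n$, a mark $\sigma_t$ uniform on $\{\pm1,\pm\ii\}$, and a vector $\eta_t$ uniform on $\{\pm1\}^D$. Let $r(t)$ be the last restart at or before $t$, and let $u_t=(t-r(t))/n$. The layer is $\sqrt\nu\,(Z_t,F_t)\in\CC^d\oplus\RR^D$, where
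\[
Z_t=\sigma_{r(t)}\zeta_t\,z(u_t),\qquad F_t=1\{u_t<1\}\Lambda^{1/2}\eta_t .
\]
It depends only on the variables drawn at the last $n$ dates. The component $F_t$ is needed only for Theorem \ref{thmrank}, where it controls the point at which the spectrum is cut.

Our processes have the form
\begin{equation}\label{eqprocess}
Y_t=y_tx_0,\qquad X_t=y_{t-1}x_0+\sum_{m\ge1}X_t^{(m)} .
\end{equation}
Here the $X^{(m)}$ are layers that share $\{\zeta_t\}$ and lie in mutually orthogonal subspaces of $\{x_0\}^\perp$. They will satisfy
\begin{equation}\label{eqsmall}
\|X_t^{(m)}\|\le2^{-m}\min\Big\{1,\ \min_{l<m}\sqrt{\nu_l}/n_l\Big\}.
\end{equation}
Given $\{\zeta_i\}$ and all restart dates, the products $\sigma_{r(t)}\zeta_t$ of the different layers at date $t$ are iid uniform on $\{\pm1\pm\ii\}$. Thus $X_t$ is independent of $\zeta_t$, and \eqref{eqprocess} is a null process with $1\le\|X_t\|^2\le2$.

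The layers are chosen one at a time. From the viewpoint of the current layer,
\[
X_t=W_t+\sqrt\nu\,(Z_t+F_t+R_t).
\]
The term $W_t$ consists of $y_{t-1}x_0$ and the earlier layers. It is bounded, finitely dependent and independent of $\zeta_t$. It takes values in a finite dimensional space $\mathcal W$ on which its covariance $C_W$ is positive definite. The term $R_t$ collects the later layers. We use only that it is orthogonal to $\mathcal W\oplus\CC^d\oplus\RR^D$ and that $\|R_t\|\le1/n$.

Fix $W$, $z$, $\alpha$, a number $L>0$, and a compact set $U$ of points interior to the steps of $z$. Put $u_0=\min U$ and $p=\dim\mathcal W+2d$. Let $n\to\infty$, allowing $\nu$, $\Lambda$ and $D=o(n^{1/2})$ to depend on $n$. Below, $C$ denotes constants that depend only on the fixed objects.

For $1\le r\le Ln$, let $E_r$ be the event that $r$ is the only restart in $(-n,r+n]$. These events are disjoint, and their union $E$ satisfies
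\begin{equation}\label{eqprob}
\PP(E)=\sum_{1\le r\le Ln}\frac\alpha n\Big(1-\frac\alpha n\Big)^{r+2n-1}\to e^{-2\alpha}(1-e^{-\alpha L}).
\end{equation}
On $E_r$ the layer is zero at dates $1,\dots,r-1$ and then runs once through the design.

For operators $\xi_i$ write $[\xi]=n^{-1}\max_{t\le(L+1)n}\hs{\sum_{i=1}^t\xi_i}$. Viewing $\zeta_i$ as a vector in $\RR^2$, define
\begin{align*}
\epsilon_n&=[W\otimes\zeta]+[W\otimes\eta]+[\zeta\otimes\eta]+[\zeta\otimes\zeta-I]+\sqrt{D+1}/n,\\
\epsilon_n'&=[W\otimes W-C_W]+[\eta\otimes\eta-I].
\end{align*}
Each sequence here is centered and finitely dependent, with a range that does not depend on $n$. Splitting the sums into residue classes and applying Doob's inequality gives $\epsilon_n=O_p(\sqrt{(D+1)/n})$ and $\epsilon_n'=O_p((D+1)/\sqrt n)$. So there are numbers $\omega_n\to0$ for which the event $\Omega_n=\{\sqrt{D+1}\,\epsilon_n+\epsilon_n'\le\omega_n\}$ has probability tending to one. This event does not involve the later layers.

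\begin{lemma}\label{lemlayer}
For large $n$, the following holds on $\Omega_n\cap E_r$ at every date $t=r+un$ with $u\in U$. Let $m_1\ge m_2\ge\cdots$ be the eigenvalues of $M=(n\nu)^{-1}\sum_{i\le t}X_i\otimes X_i$, and let $\{\hat v_j\}$ be a corresponding orthonormal basis.
\begin{enumerate}
\item[(i)] For all $j\ge1$, $m_j\ge u\Lambda_j-C\omega_n$ and $m_{j+p}\le u\Lambda_j+C\omega_n$. Also $\sum_{j>D+p}m_j\le C/n^2$.
\item[(ii)] Let $G=\sum_jG_j\hat v_j\otimes\hat v_j$ and let $g$ be a real function. Suppose that, for all $j$ and all positive eigenvalues $\lambda$ of $S(u)$,
\begin{equation}\label{eqcond}
(1+m_j)|G_j|\le C_0,\qquad(1+m_j)|G_j-g(\lambda)|\le\gamma+C_0|m_j-\lambda| .
\end{equation}
Then $\hat y_t=(n\nu)^{-1}\sum_{i<t}y_i\langle X_i,GX_t\rangle$ satisfies
\[
\big|\hat y_t-\re\{\bar\zeta_t\,z(u)^*g(S(u))b(u)\}\big|\le C\gamma\sqrt{D+1}+CC_0\,\omega_n .
\]
\end{enumerate}
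\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and put $\Delta=\nu^{-1/2}\Pi+I-\Pi$. Define
\[
\widetilde X_i=W_i+Z_i+F_i+R_i,\qquad Q=\frac1n\sum_{i\le t}\widetilde X_i\otimes\widetilde X_i,\qquad q=\frac1n\sum_{i<t}y_i\widetilde X_i .
\]
Then $M=\Delta Q\Delta$ and $\hat y_t=\langle\widetilde X_t,\Delta G\Delta q\rangle$.

On $E_r$, the vectors $Z_i$ and $F_i$ are images of $\zeta_i$ and $\eta_i$ under bounded real-linear maps. These maps are constant on each of a fixed number of intervals of dates. By \eqref{eqzeta} and the definition of $\epsilon_n$,
\begin{equation}\label{eqmoments}
\|q-\sigma_rb(u)\|\le C\epsilon_n,\qquad\|Qv-S(u)v\|\le C\epsilon_n\|v\|\ \ (v\in\CC^d),\qquad\|(I-\Pi)Q\Pi\|\le C\epsilon_n .
\end{equation}
In the same way, $\Pi Q\Pi$ is within $\omega_n$ of $(t/n)C_W$ in operator norm. The compression of $M$ to $(\mathcal W\oplus\CC^d)^\perp$ equals that of $Q$, and it is within $C\omega_n$ of $u\Lambda\oplus0$. This subspace has codimension $p$, so Cauchy interlacing gives the first two claims in (i). The third follows by interlacing with the compression to $(\mathcal W\oplus\CC^d\oplus\RR^D)^\perp$, whose trace is at most $(L+1)/n^2$.

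For (ii), note that $t/n\ge u_0$. The two diagonal blocks of $Q+I-\Pi$ relative to $\Pi$ are thus bounded below by a positive constant, while the off-diagonal blocks tend to zero. For large $n$ we get $I+M\ge\Delta(Q+I-\Pi)\Delta\ge C^{-1}\Delta^2$, and hence
\begin{equation}\label{eqkey}
\|\Delta(I+M)^{-1/2}\|\le C .
\end{equation}
This bound does not depend on $\nu$. With the first part of \eqref{eqcond} it gives $\|\Delta G\Delta\|\le CC_0$.

Let $v\in\CC^d$ be a unit eigenvector of $S(u)$ with eigenvalue $\lambda>0$. Then $\Delta v=v$ and $(M-\lambda I)v=\Delta(Q-\lambda I)v$. By \eqref{eqcond}--\eqref{eqkey},
\begin{align*}
\|\Delta G\Delta v-g(\lambda)v\|&\le C\|(I+M)^{1/2}(G-g(\lambda)I)v\|\\
&\le C\gamma+CC_0\|(I+M)^{-1/2}\Delta(Q-\lambda I)v\|\le C\gamma+CC_0\epsilon_n .
\end{align*}
Expand $\sigma_rb(u)$ in such eigenvectors and use the first bound in \eqref{eqmoments}. This yields
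\[
\|\Delta G\Delta q-\sigma_rg(S(u))b(u)\|\le C\gamma+CC_0\epsilon_n .
\]
Finally take the inner product with $\widetilde X_t$, whose norm is at most $C\sqrt{D+1}$ and whose $\CC^d$-component is $\sigma_r\zeta_tz(u)$.
\end{proof}

\subsection{Proofs of the theoretical results}
\begin{proof}[Proof of Proposition \ref{propnorm}]
The function $\varphi(\lambda)/\lambda$ is the Stieltjes transform of $\mu$. It extends analytically to $\CC\setminus(-\infty,0]$ and determines $\mu$ by the inversion formula. Letting $\lambda\to\infty$ in \eqref{eqmix} shows that $\mu$ has mass one. The bound follows from $|w+s|\ge|\operatorname{Im}w|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}(i)]
Since $\theta_t\to\infty$, the ergodic theorem shows that, almost surely, for all $s>0$ and all integers $l\ge1$,
\[
\limsup_T\frac1T\sum_{t\le T}\|Y_t\|^2\min\Big\{1,\frac{\|X_t\|^2}{s\theta_t}\Big\}\le\E\big[\|Y_1\|^2\min\{1,\|X_1\|^2/l\}\big].
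\]
The right side tends to zero as $l\to\infty$. Let $\MSPE^s_T$ denote \eqref{eqmspe} for $\widehat Y^s_t$. Apply Lemma \ref{lemvaw} along a sequence of finite rank operators that approaches the infimum in \eqref{eqmin}, and use $\theta_T/T\to0$. Almost surely, $\limsup_T\MSPE_T^s\le\Smin$ for all $s$ at once. The choice $B=0$ also gives $\MSPE^s_T\le2T^{-1}\sum_{t\le T}\|Y_t\|^2$, which is almost surely bounded uniformly in $s$ and $T$.

Since $X_t$ lies in the range of $\widehat C_{XX,t}$ and $\mu$ has mass one, $Y_t-\widehat Y_t=\int(Y_t-\widehat Y_t^s)\mu(ds)$. Minkowski's inequality gives $\MSPE_T^{1/2}\le\int(\MSPE_T^s)^{1/2}|\mu|(ds)$. The reverse Fatou lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}(ii)]
\emph{The level function.} Assumption \ref{astune} gives
\begin{equation}\label{eqtheta}
1\le\theta_t/\theta_{t'}\le t/t'\qquad(t'\le t).
\end{equation}
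By Helly's theorem, $\theta_{\lceil un\rceil}/\theta_n\to\kappa(u)$ on $(0,1]$ along a subsequence of $n$, to which we restrict attention. The limit satisfies $\kappa(1)=1$ and $1\le\kappa(u)/\kappa(v)\le u/v$ for $v\le u$. It is thus positive and continuous, and by monotonicity the convergence is locally uniform.

\emph{One layer.} Fix $0<c<\rn\varphi^2$, and take $z,U,\delta$ from Lemma \ref{lemdesign}. Choose $L\in(0,1-\max U)$ so that $|\kappa(u+v)-\kappa(u)|\le\delta$ for $u\in U$ and $0\le v\le L$. This choice does not depend on the earlier layers. Take $\alpha=1$, $D=0$ and $\nu=\tau_n$.

On $E_r$ consider the dates $\mathcal T_r=\{t:(t-r)/n\in U\}$, all of which are at most $n$. For $t=r+un\in\mathcal T_r$, the forecast \eqref{eqpred} is $\hat y_tx_0$ with $G=g_{a_t}(M)$ and $a_t=\theta_t/\theta_n$. For large $n$ we have $|a_t-\kappa(u)|\le2\delta$, so $(u,a_t)$ stays in a compact set of regular points. The positive eigenvalues of $S(u)/a_t$ then stay in a compact subset of $(0,\infty)$ that contains no discontinuity of $\varphi$.

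For each $\gamma>0$, condition \eqref{eqcond} therefore holds with $g=g_{a_t}$ and some $C_0$ that does not depend on $n$, $r$ or $t$. Its first part holds because $\varphi(\lambda)$ and $\varphi(\lambda)/\lambda$ are bounded. Its second part follows from uniform continuity when $m_j$ is close to $\lambda$. For the other $j$, it follows because $1+m_j$ is at most a constant multiple of $|m_j-\lambda|$.

Since $\gamma$ is arbitrary and $y_t=\re\bar\zeta_t$, Lemma \ref{lemlayer}(ii) gives
\begin{equation}\label{eqerror}
y_t-\hat y_t=\re\{\bar\zeta_t\,\rho(u,a_t)\}+o(1)\quad\text{on }\Omega_n\cap E_r,
\end{equation}
uniformly in $r$, in $t\in\mathcal T_r$ and in the later layers. Given $E_r$, the numbers $\rho(u,a_t)$ are deterministic and bounded, and the $\zeta_t$ are still iid. By \eqref{eqzeta} and Chebyshev's inequality, conditionally on $E_r$ and uniformly in $r$,
\[
\frac1n\sum_{t\in\mathcal T_r}\big[\re\{\bar\zeta_t\rho(u_t,a_t)\}\big]^2=\frac1n\sum_{t\in\mathcal T_r}|\rho(u_t,a_t)|^2+O_p(n^{-1/2}).
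\]
The sum on the right is at least a Riemann sum for the integral in \eqref{eqdesign}. Hence there is an event $\mathcal B$, not involving the later layers and with $\PP(\mathcal B)\to0$ as $n\to\infty$, such that
\begin{equation}\label{eqloss}
\frac1n\sum_{t\in\mathcal T_r}(y_t-\hat y_t)^2>c\quad\text{on }E_r\setminus\mathcal B,\qquad 1\le r\le Ln .
\end{equation}
In particular, $\MSPE_n>c$ on $E\setminus\mathcal B$.

\emph{All layers.} Let $0<c_1<c_2<\cdots$ increase to $\rn\varphi^2$, and let $j(m)$ take every positive integer value infinitely often. Construct layer $m$ as above with $c=c_{j(m)}$, using the same $z$, $U$, $\delta$ and $L=L_j$ whenever $j(m)=j$. Denote its events by $E^{(m)}$ and $\mathcal B^{(m)}$. Since $\nu=\tau_n\to0$, and by \eqref{eqprob}, we can choose $n_m>n_{m-1}$ so large that \eqref{eqsmall} holds and
\[
\PP(\mathcal B^{(m)})\le2^{-m},\qquad\PP(E^{(m)})\ge\tfrac12e^{-2}(1-e^{-L_{j(m)}}).
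\]
The events $E^{(m)}$ are independent, because each depends only on the restarts of its own layer. By the two Borel--Cantelli lemmas, almost surely, for every $j$, the event $E^{(m)}\setminus\mathcal B^{(m)}$ occurs for infinitely many $m$ with $j(m)=j$. Thus $\limsup_T\MSPE_T\ge\rn\varphi^2$. If the norm is finite, equality follows from part (i). The same bounds give $\limsup_T\PP\{\MSPE_T>c_j\}\ge\frac12e^{-2}(1-e^{-L_j})>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmrank}]
For layer $m$, choose $\alpha$ and then an integer $L$ with $e^{-2\alpha}(1-e^{-\alpha L})>1-2^{-m}$. Apply Lemma \ref{lemdesign} with $\varphi(\lambda)=1\{\lambda\ge1\}$, $\kappa(u)=u$ and $c=m(L+1)$, which is possible because $\rn\varphi=\infty$. For $u\in U$ we then have $u>2\delta$, and $S(u)$ has no eigenvalue in $[u-2\delta,u+2\delta]$.

We claim that $\nu$, $D$ and $\Lambda$ can be chosen with $\nu(D+1)\to0$ and so that, for large $n$, on $\Omega_n\cap E_r$,
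\begin{equation}\label{eqcut}
m_k\ge u-\delta\quad\text{and}\quad m_{k+1}\le u+\delta\qquad\text{for all }t=r+un,\ u\in U,\ k\in\mathcal K_t .
\end{equation}
At these dates $u_0\le\theta_t/\theta_n\le L+1$, by \eqref{eqtheta}. If $\Lambda=I$, Lemma \ref{lemlayer}(i) shows that \eqref{eqcut} holds whenever $p\le k\le D$.

\emph{Case (a).} Take $D=\max_{t\le(L+1)n}\overline k_t=o(n^{1/2})$, $\Lambda=I$ and $\nu=e^{-4n}$. Since $t\ge u_0n$, we have $p\le\underline k_t\le k\le D$ for large $n$.

\emph{Case (b).} Fix $K>p(L+1)/\delta$ and then $D>(p+1)K/u_0$. Take $\Lambda_j=1-(j-1)/D$ for $j\le D$, and $\nu=K\tau_n$. In terms of $M$, the rule looks for the last gap of size at least $\theta_t/(K\theta_n)$, a number in $[u_0/K,(L+1)/K]$. For $j>p$ and large $n$, Lemma \ref{lemlayer}(i) gives
\[
m_j-m_{j+1}\le(p+1)/D+C\omega_n<u_0/K .
\]
Hence $k\le p$, and the cap $\lfloor\upsilon_t^{-1}\rfloor$ is inactive for large $n$. All gaps after the $k$th are smaller than $(L+1)/K$. Therefore
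\[
m_k\ge m_p\ge u-p/D-C\omega_n\ge u-\delta,\qquad m_{k+1}\le m_{p+1}+p(L+1)/K\le u+\delta .
\]

\emph{Case (c).} Fix $K>(p+1)/u_0$ and then $D>p+4K(L+1)/u_0$. Take $\Lambda=I$ and $\nu=\tau_n/K$. Since $1\le\|X_i\|^2\le2$, we have $Ku_0\le\tau_t\tr M\le2K(L+1)$. For large $n$, Lemma \ref{lemlayer}(i) gives
\[
\sum_{j>D}m_j\le p+1<Ku_0,\qquad\sum_{j>p}m_j\ge(D-p)u_0/2>2K(L+1).
\]
Thus $p<k\le D$. This proves the claim.

The forecast $\widehat Y_{t,k}$ corresponds to $G_j=1/m_j$ for $j\le k$ and $G_j=0$ for $j>k$. We check \eqref{eqcond} with $g=g_u$ and $\gamma=0$. The first part holds because $m_k\ge\delta$. For the second, suppose that $|m_j-\lambda|<\delta$. If $\lambda>u$, then $m_j>u+\delta$, so $j\le k$ and $G_j-g(\lambda)=1/m_j-1/\lambda$. If $\lambda<u$, then $m_j<u-\delta$, so $j>k$ and $G_j=g(\lambda)=0$. When $|m_j-\lambda|\ge\delta$, the bound follows from the boundedness of $G_j$, $g$ and $\lambda$.

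Lemma \ref{lemlayer}(ii) now gives \eqref{eqerror} with $a_t=u$, uniformly also in $k\in\mathcal K_t$. Its main term does not depend on $k$. Hence \eqref{eqloss} holds with the minimum over $k$ inside the sum. Choose $n_m>n_{m-1}$ so large that \eqref{eqsmall} holds and $\PP(E\setminus\mathcal B)\ge1-2^{1-m}$, and put $T_m=(L+1)n_m$. With at least this probability, the average in the theorem exceeds $m$. The Borel--Cantelli lemma gives the divergence.

In case (a), we may also take $n_m$ so large that layer $m$ has norm at most $e^{-n_m}$. For $j\ge2$, the variables at lags $j$ and beyond affect only the layers with $n_m>j$, and $\sum_{n_m>j}e^{-n_m}\le e^{-j}$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corcorrect}]
Put $\varepsilon_t=Y_t-AX_t$ and $d_t=AX_t-\widehat Y_t$. Then $\Smin=\E\|\varepsilon_t\|^2$, $d_t$ is $\mathcal F_t$-measurable, and $T^{-1}\sum_{t\le T}\|d_t\|^2$ is almost surely bounded by Theorem \ref{thmmain}(i). Let $\varepsilon_t^l$ be $\varepsilon_t1\{\|\varepsilon_t\|\le l\}$ minus its conditional mean given $\mathcal F_t$.

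The martingale transform $\sum_{t\le T}\langle\varepsilon^l_t,d_t\rangle$ has predictable quadratic variation $O(T)$ almost surely. It is therefore $o(T)$, by the martingale strong law. The sequence $\varepsilon_t-\varepsilon_t^l$ is stationary and ergodic, and its second moment tends to zero as $l\to\infty$. The Cauchy--Schwarz inequality then gives $T^{-1}\sum_{t\le T}\langle\varepsilon_t,d_t\rangle\to0$. Hence $\MSPE_T=\Smin+T^{-1}\sum_{t\le T}\|d_t\|^2+o(1)$ almost surely, and both claims follow from Theorem \ref{thmmain}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cortiming}]
The estimates in Lemma \ref{lemlayer} hold equally when $M$ and $Q$ are summed over $i<t$. Also $\theta_{t-1}/\theta_t\to1$ by \eqref{eqtheta}, and $t-1\ge u_0n$ at the dates considered. The proofs of the lower bounds are therefore unchanged.

For the upper bound, let $\check Y_t^s$ be the forecast of Lemma \ref{lemvaw} with $\theta_{t-1}$ in place of $\theta_t$, where $\theta_0=\theta_1$. The proof of Theorem \ref{thmmain}(i) applies to $\int\check Y_t^s\mu(ds)$. We have $\widetilde Y_t=\int B_{t-1}V_{t-1}^{-1}X_t\,\mu(ds)$, and the Sherman--Morrison formula gives
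\[
\|B_{t-1}V_{t-1}^{-1}X_t-\check Y_t^s\|=\langle X_t,V_{t-1}^{-1}X_t\rangle\|\check Y_t^s\|\le\frac{\|X_t\|^2}{s\theta_{t-1}}\|\check Y_t^s\| .
\]
By Lemma \ref{lemvaw} with $B=0$, the averages $T^{-1}\sum_{t\le T}\|\check Y_t^s\|^2$ are almost surely bounded uniformly in $s$ and $T$. The root mean square of the left side over $t\le T$ thus tends to zero for each $s$, and it is bounded by a finite random constant times $1/s$. Minkowski's inequality and dominated convergence with respect to $|\mu|$ complete the proof.
\end{proof}

\end{document}
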